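# The overshoot of leave one out crossvalidation in microarray classifiers

Claude

*Autonomous unpublished manuscript*

**Contents**

1. Introduction
2. Leave one out scores
3. One variable
4. Many variables
5. Estimating POCC: the overshoot
6. Estimating the threshold
7. Removing the bias
8. Summary

Appendix: Inequalities

## 1 Introduction

A classifier for microarray data is often built by discarding the genes whose $t$ statistic falls below a threshold and combining the rest linearly. Because samples are scarce, one crossvalidation curve may serve both to select the threshold and to report the probability of correct classification (POCC). The reported value is then too high on average. Jensen (2006, Section 5) calls the excess the *overshoot*. A deliberately rough calculation, with a few thresholds and with the leave one out scores treated as independent, leads him to the order $1/\sqrt n$ for $n$ observations in each group. He ends by asking for rules of thumb for its size.

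Varma and Simon (2006) and Tibshirani and Tibshirani (2009) study the overshoot mainly by simulation. Most theory concerns instead the error of a single crossvalidation estimate. For stable rules this error has order $n^{-1/2}$ (Bayle et al. (2020)). For the majority rule the leave one out root mean squared error has order $n^{-1/4}$ (Nachum et al. (2025, 2026)), but this comes from rare near ties, and the typical error is still of order $n^{-1/2}$. Du et al. (2026) find the worst mean squared error over all rules, and show that choosing among many options attains its order when the number of folds is fixed. Pintelas (2026) finds variance laws in regression and conjectures a leave one out error of order $n^{-1/3}$ for quantile regression. These results do not give the maximum of a leave one out curve over a tuning parameter.

Here we determine that maximum, with its exact constant, for Jensen's hard thresholded classifier. The variables are independent and normal, and each group has $n$ observations. All thresholds in $[0,4\sqrt{\log p}\,]$ are searched, and the number of variables $p$ satisfies

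$$n\to\infty,\qquad p\ge n,\qquad \log p=o(n). \tag{1}$$

There are three main results.

* If no variable is differentially expressed and $p=n^a$ with $a\ge1$, the overshoot is asymptotic to
$$\frac{(a-\frac12)^{1/4}}{2\pi^{3/4}}\,\frac{(\log n)^{3/4}}{n^{1/4}},$$
both in probability and in mean. Theorem 9 gives the formula for the whole range (1).
* In the same situation, no estimator that has the same expectation as leave one out for all parameter values has an asymptotically smaller mean overshoot (Theorem 10).
* Add a fixed set of expressed variables with Bayes POCC $\Phi(d)$, and let $(\log\log n)^2\log p/n\to\lambda$. The crossvalidated threshold attains $\Phi(d)$ if $\lambda<\pi d^4$, and gives a coin toss if $\lambda>\pi d^4$. A fixed threshold attains $\Phi(d)$ in both cases (Theorem 11).

The mechanism is as follows. A noise variable well above the threshold is selected whichever observation is left out, and it contributes the selection bias described by Ambroise and McLachlan (2002). On average this is cancelled by the variables within about $n^{-1/2}$ of the threshold. As in a near tie for the majority rule, these are selected just when they vote against the observation left out. Maximizing over the threshold finds a place where they are unusually few, and part of the selection bias returns.

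## 2 Leave one out scores

The observations are $x_1,\dots,x_n$ from group 1 and $y_1,\dots,y_n$ from group 2. All coordinates are independent, with
$$x_{ij}\sim N(\mu_j,\sigma_j^2),\qquad y_{ij}\sim N(\mu_j+\delta_j\sigma_j,\sigma_j^2).$$
Let $s_j^2$ be the pooled variance and $t_j=(\bar y_j-\bar x_j)/(s_j\sqrt{2/n})$. A new observation $z$ is assigned to group 2 or group 1 according as
$$D(z)=\sum_j\Big(z_j-\frac{\bar x_j+\bar y_j}{2}\Big)\frac{\bar y_j-\bar x_j}{s_j^2}\,1(|t_j|\ge\Delta) \tag{2}$$
is positive or negative. We write $\mathrm{POCC}(\Delta)$ for the probability of correct classification given the training data, averaged over the two groups. It is set to $\frac12$ if no variable is selected.

Let $\mathrm{CV}(\Delta)$ be the fraction of the $2n$ observations that get strictly the correct sign when (2), including the $t$ statistics, is recomputed without them. This is formula (23) of Jensen (2006). By invariance we take $\mu_j=0$ and $\sigma_j=1$ in the calculations.

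### 2.1 Representation

Put $\nu=2n-1$, $h=\nu^{-1/2}$, $b=h/(1+h^2)$ and $\psi_\Delta(u)=u1(|u|\ge\Delta)$. Define
$$T=T(t,e)=h\big(t\sqrt{\nu-2+e^2}-e\big),\qquad g_\Delta(t,e)=(e+bT)\,\psi_\Delta(T).$$

**Lemma 1.** *For any values of the $\delta_j$ there is a $2n\times p$ matrix $(e_{ij})$, independent of $(\bar x,\bar y,s^2)$, with independent columns and $t(\nu-2)$ distributed entries, such that*
$$\mathrm{CV}(\Delta)=\frac1{2n}\sum_{i=1}^{2n}1(S_i(\Delta)>0),\qquad S_i(\Delta)=\sum_j g_\Delta(t_j,e_{ij}).$$

*Proof.* Consider one variable and leave out $y_i$. Let $\bar y'$ and $s'$ be the new estimates and put $e=(y_i-\bar y)\sqrt{n/(n-1)}/s'$. This studentized residual is $t(\nu-2)$ distributed, and
$$(\nu-1)s^2=(\nu-2+e^2)s'^2.$$
Thus $e$ is a function of the corresponding coordinate of the normalized residual vector, which is independent of $(\bar x,\bar y,s^2)$. From $\bar y'=\bar y-(y_i-\bar y)/(n-1)$ we get
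$$\frac{\bar y'-\bar x}{s'}=\frac{t\sqrt{\nu-2+e^2}-e}{\sqrt{n(n-1)}},\qquad \frac{y_i-(\bar x+\bar y')/2}{s'}=\sqrt{\frac n{n-1}}\,(e+bT).$$
So the new $t$ statistic is $T$, and the term in (2) is $g_\Delta(t,e)\sqrt\nu/(n-1)$. For $x_i$ use the symmetry $(x,y)\mapsto(-y,-x)$. □

### 2.2 Conditioning

Write $\mathbf t=(t_j)$ and
$$\Pi(\Delta)=P(S_1(\Delta)>0\mid\mathbf t)=E(\mathrm{CV}(\Delta)\mid\bar x,\bar y,s^2).$$
A Rao–Blackwell view of crossvalidation appears in Efron (2004). We need a quantitative form that is uniform in $\Delta$.

**Lemma 2.** *For any values of the $\delta_j$ and $n\ge2$,*
$$E\sup_\Delta|\mathrm{CV}(\Delta)-\Pi(\Delta)|\le C\sqrt{\log(np)/n}.$$
*Also, if $f_i$ is a square integrable function of row $i$ of $(e_{ij})$, then $\mathrm{Var}\sum f_i\le4\sum\mathrm{Var}f_i$.*

*Proof.* The normalized residual vector of one variable is uniform on the unit sphere of the residual space. Let $u_i$ be the normalized projection of the $i$th coordinate vector on this space. Then $\sum_i\frac{n-1}{n}u_iu_i'$ is the identity on the space, and $(n-1)/n\ge\frac12$. The spherical Brascamp–Lieb inequality (A1) of the appendix, applied to one column at a time, gives
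$$E\prod_iF_i\le\prod_i(EF_i^4)^{1/4}$$
for nonnegative functions $F_i$ of row $i$.

Take $F_i=\exp\{\theta(f_i-Ef_i)\}$. Expansion at $\theta=0$ gives the variance bound for bounded $f_i$, and truncation gives it in general. If $0\le f_i\le1$, Hoeffding's lemma shows that the average $\bar f$ satisfies $E\exp\{\theta(\bar f-E\bar f)\}\le\exp\{\theta^2/(4n)\}$.

Now fix $\mathbf t$. The sum over $j$ of the laws of $|T(t_j,e_{1j})|$ has no atoms and has mass $p$. Divide $[0,\infty)$ into $np$ intervals of mass $1/n$. On each interval $S_i$ is constant with probability at least $1-1/n$. Hence the maximum and the minimum of $1(S_i>0)$ over the interval have means within $1/n$ of every value of $\Pi$ there. The exponential bound, applied to the resulting $2np$ averages, gives the first statement. □

## 3 One variable

From now on (1) holds. Until Section 6, probabilities are calculated with all $\delta_j=0$. Define
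$$\varepsilon=\sqrt{\frac{\log(p/\sqrt n)}{n}},\qquad \ell=\log\frac{\log n}{\varepsilon},\qquad \omega=\pi^{-1/4}\sqrt{\varepsilon\ell},\qquad \bar\Delta=4\sqrt{\log p}. \tag{3}$$
Then $h\bar\Delta\asymp\varepsilon\to0$, $\ell\to\infty$ and $\ell\le\log n$. Statements are for large $n$, and $c,C$ denote positive constants that may change from line to line.

In this section $t\sim t(\nu-1)$ and $e\sim t(\nu-2)$ are independent. Let $\rho$ be the density of $|t|$, let $q(\Delta)=P(|t|\ge\Delta)$, and put $\Lambda=1+\Delta$. All bounds are uniform for $0\le\Delta\le\bar\Delta$.

The event $\max(|t|,|T|)>1/h$ has probability at most $\exp(-cn)$. All fixed moments of $t,T,e$ are bounded, and $q(\bar\Delta)=\exp(-o(n))$. By the Cauchy–Schwarz inequality this event is therefore negligible in Lemma 3 and in Lemma 4(a,b), and we discard it there.

**Lemma 3.** *Let $U$ be $t$ or $T$, and fix $a,a'\ge0$.*

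*(a) We have $\rho(\Delta)\asymp\Lambda q(\Delta)$ and $Eg_\Delta^2\asymp E\psi_\Delta(U)^2\asymp\Lambda^2q(\Delta)$. If $\Delta\to\infty$, then $\rho(\Delta)\sim\Delta q(\Delta)$, $Eg_\Delta^2\sim\Delta^2q(\Delta)$ and $-\log q(\Delta)\sim\Delta^2/2$.*

*(b) We have $E[|U|^a(1+|e|)^{a'};|U|\ge\Delta]\le C\Lambda^aq(\Delta)$, and $E|g_\Delta|^a\le C\Lambda^aq(\Delta)$ for $a>0$. Also $Eg_\Delta^2-Eg_{\Delta+h}^2\le Ch\Lambda Eg_\Delta^2$.*

*(c) We have $Eg_\Delta\sim-h^3Eg_\Delta^2$.*

*Proof.* The function $-(\log\rho)'(u)=\nu u/(\nu-1+u^2)$ lies between $u/2$ and $2u$ on $[0,1/h]$, and is $(1+o(1))u$ for $u=o(1/h)$. The statements about $t$ follow by integrating from $\Delta$ with the substitution $u=\Delta+y/\Lambda$.

The variable $T$ is $t(\nu-2)$ distributed. The ratio of the density of $|T|$ to $\rho$ is bounded on $[0,1/h]$ and tends to one for $u=o(1/h)$.

In the proof of Lemma 1, $s'T$ and $s'e$ are standard normal with correlation $-h$, and they are independent of $s'$. Regress the second on the first, and use that $s'^2(\nu-2+T^2)$ is $\chi^2(\nu-1)$ and independent of $T$. This gives
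$$e=h\big(e^*\sqrt{\nu-2+T^2}-T\big), \tag{4}$$
with $e^*\sim t(\nu-1)$ independent of $T$. In particular $|e|\le1+2|e^*|$ when $|T|\le1/h$, which gives (b). Furthermore
$$e+bT=he^*\sqrt{\nu-2+T^2}-bh^2T.$$
Hence $Eg_\Delta=-bh^2E\psi_\Delta(T)^2$ and $Eg_\Delta^2\sim E\psi_\Delta(T)^2$, which completes (a) and (c). □

The overshoot comes from the conditional mean $m_\Delta(t)=E(g_\Delta\mid t)$, which has a narrow dip at $|t|=\Delta$. With $\varphi$ the standard normal density and $K\ge1$ fixed, we approximate it by
$$m_\Delta^K(t)=-\Delta\varphi(u)1(|u|\le K),\qquad u=(|t|-\Delta)/h.$$

**Lemma 4.** *(a) We have $Em_\Delta^2\le Ch\Lambda Eg_\Delta^2$.*

*(b) If $\Delta\to\infty$, then, with $C$ independent of $K$,*
$$E(m_\Delta-m_\Delta^K)^2\le\Big(\frac CK+o(1)\Big)h\Delta Eg_\Delta^2,\qquad E(m_\Delta^K)^2\sim h\Delta Eg_\Delta^2\int_{-K}^K\varphi^2.$$
*Consequently $Em_\Delta^2\sim h\Delta Eg_\Delta^2/(2\sqrt\pi)$.*

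*(c) Let $|t|\le\bar\Delta$ and $R=\sqrt{\nu-2}/(2\bar\Delta)\asymp1/\varepsilon$. There is a number $t^\circ$ with $|t^\circ-t|\le h$ such that, for all $\Delta$ and $|e|\le R$,*
$$g_\Delta(t,e)\le e\psi_\Delta(t^\circ)+2h\bar\Delta|\psi_\Delta(t^\circ)|. \tag{5}$$
*Moreover, $-C\bar\Delta\le m_\Delta(t)\le C\varepsilon\bar\Delta$.*

*Proof.* For $|t|\le1/h$ the definition of $T$ gives
$$|T-t+he|\le h^2|t|(2+e^2),\qquad |T-t|\le3h(1+e^2). \tag{6}$$
Write $\psi_\Delta=\Delta\chi+\psi^0$, where $\chi(y)=\mathrm{sign}(y)1(|y|\ge\Delta)$. The function $\psi^0$ has Lipschitz constant one and vanishes on $[-\Delta,\Delta]$. Since $E(e\mid t)=0$,
$$m_\Delta=\Delta E[e\{\chi(T)-\chi(t)\}\mid t]+E[e\{\psi^0(T)-\psi^0(t)\}+b\psi_\Delta(T)^2\mid t]. \tag{7}$$
By (6) and Lemma 3(b), the last term has second moment $O(h^2\Lambda^4q(\Delta))=o(h\Lambda Eg_\Delta^2)$.

Let $X$ be the event $\chi(T)\ne\chi(t)$. On $X$, one of $|t|$ and $|T|$ lies in $[\Delta,\Delta+|T-t|]$. Hence
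$$X\subset\{0\le|t|-\Delta\le3h(1+e^2)\}\cup\{0\le|T|-\Delta\le Ch(1+e^{*2})\}.$$
The densities of $|t|$ and $|T|$ are decreasing, so conditioning on $e$ and on $e^*$, respectively, gives
$$E[(1+e^2)^2;X]\le Ch\rho(\Delta).$$
This proves (a).

On $X\cap\{|u|>K\}$ we have $|T-t|>Kh$, and so $1+e^2>K/3$. Thus $\{|u|>K\}$ contributes at most $Ch\Delta^2\rho(\Delta)/K$ to the second moment of the first term of (7).

For $|u|\le K$ we may take $t>0$ by symmetry. Then (6) gives $(T-\Delta)/h=u-e+O(\varepsilon(1+e^2))$, so that uniformly in $u$
$$E[e\chi(T)\mid t]\to\int_{-\infty}^uy\varphi(y)\,dy=-\varphi(u).$$
Since $\rho(\Delta+hu)\sim\rho(\Delta)$, (b) follows.

For (c), note that $\partial T/\partial e\in[-3h/2,-h/2]$ on $[-R,R]$. Therefore $|T|\le2\bar\Delta$ there, and $e+bT$ increases at rate at least $\frac12$. It has a zero $e_0$ with $|e_0|\le2h|t|$. Put $t^\circ=T(t,e_0)$, so that $|t^\circ-t|\le5h^2|t|\le h$.

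Since $\psi_\Delta$ is nondecreasing, $(e+bT)\{\psi_\Delta(T)-\psi_\Delta(t^\circ)\}\le0$ on $[-R,R]$. This gives (5). Finally, (6) gives $|g_\Delta|\le C\bar\Delta(1+e^2)^2$. This proves the lower bound on $m_\Delta$ and shows that $\{|e|>R\}$ contributes at most $C\bar\Delta/R$. Integrating (5) proves the upper bound. □

## 4 Many variables

Define
$$k(\Delta)=pq(\Delta),\quad v(\Delta)=pEg_\Delta^2,\quad M(\Delta)=\sum_jm_\Delta(t_j),\quad Z(\Delta)=\frac{M(\Delta)}{\sqrt{v(\Delta)}}.$$
Both $k$ and $v$ are continuous and decreasing. Let $\Delta_0$ solve $k(\Delta_0)=1/\varepsilon$. Lemma 3(a) gives $\Delta_0^2\sim2\log(p/\sqrt n)$, so that
$$\Delta_0<\bar\Delta\le C\Delta_0,\qquad h\Delta_0\sim\varepsilon,\qquad v(\Delta_0)\sim\Delta_0^2/\varepsilon\asymp\varepsilon n. \tag{8}$$
Integrating $\rho/q\asymp\Lambda$ we also get
$$\log(\varepsilon k(\Delta))\asymp\Delta_0(\Delta_0-\Delta),\qquad 0\le\Delta\le\Delta_0. \tag{9}$$

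The event $\mathcal T=\{\max_j|t_j|\le\bar\Delta\}$ has probability at least $1-p^{-6}$. On $\mathcal T$ we may replace $m_\Delta$ by $\tilde m_\Delta=m_\Delta1(|t|\le\bar\Delta)$. By the Cauchy–Schwarz inequality this changes $EM$ by only $O(p^{-2})$.

### 4.1 Normal approximation

Let $V(\Delta)=\mathrm{Var}(S_1(\Delta)\mid\mathbf t)$, $A_a(\Delta)=\sum_jE(|g_\Delta(t_j,e_{1j})|^a\mid t_j)$ and $Q(\Delta)=\sum_j\psi_\Delta(t_j)^2$.

**Lemma 5.** *Let $0<\eta<\frac12$. With probability at least $1-C_\eta\varepsilon$ we have, for all $\Delta\le\Delta_0$,*
$$|V/v-1|\le\eta,\qquad A_4\le Cv\Delta_0^2,\qquad cv\le Q\le Cv,$$
$$\sup_y|P(S_1\le M+y\sqrt V\mid\mathbf t)-\Phi(y)|\le C\sqrt\varepsilon.$$

*Proof.* Consider the four sums $A_2$, $A_4/\Delta_0^2$, $Q$ and $\sum_jm_\Delta(t_j)^2$. Their means are, in order, equal to $v$, $O(v)$, of order $v$, and $O(\varepsilon v)$. By Lemma 3(b) each has variance at most $Cv\Delta_0^2$.

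Take a grid from $\Delta_0$ down to $0$ along which $v$ grows by the factor $1+\eta$, with a possibly shorter last step. By Chebyshev's inequality, all four sums are within $\eta v$ of their means at all grid points, except with probability $C_\eta\Delta_0^2/v(\Delta_0)\le C_\eta\varepsilon$.

The first three sums are monotone in $\Delta$, which controls them between grid points. For the fourth we use, for $\Delta'\le\Delta$,
$$\sum_j\{m_{\Delta'}(t_j)-m_\Delta(t_j)\}^2\le A_2(\Delta')-A_2(\Delta).$$
It follows that $V=A_2-\sum_jm_\Delta(t_j)^2=(1+O(\eta))v$, and we rescale $\eta$. The Berry–Esseen bound is $CA_3/V^{3/2}$. Since $A_3\le\sqrt{A_2A_4}$, this is at most $C\Delta_0/\sqrt v\le C\sqrt\varepsilon$. □

### 4.2 Large thresholds

**Lemma 6.** *We have $E\sup_{\Delta_0\le\Delta\le\bar\Delta}(\Pi(\Delta)-\frac12)_+\le C\sqrt\varepsilon$.*

*Proof.* Let $J=\{j:|t_j|\ge\Delta_0-h\}$, so that $E|J|\le C/\varepsilon$. Let $B$ be the event that $|e_{1j}|>R$ for some $j$ with $j\in J$ or $|T(t_j,e_{1j})|\ge\Delta_0$. Lemma 3(b) gives $P(B)\le Ck(\Delta_0)/R^2\le C\varepsilon$.

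On $\mathcal T$ put $a_j=\psi_\Delta(t_j^\circ)$, which vanishes outside $J$. On $\mathcal T\setminus B$ inequality (5) holds for every $j$, because both sides vanish when $|e_{1j}|>R$. Hence
$$S_1(\Delta)\le\sum_ja_je_{1j}+C\varepsilon\sqrt{|J|}\,\|a\|.$$
If $a=0$, this gives $S_1(\Delta)\le0$.

Otherwise write each $e_{1j}$ as a standard normal variable divided by $\sqrt{W_j}$, where $EW_j=1$, and put $\alpha_j=a_j^2/\|a\|^2$. Given $\mathbf t$, the variable $\sum a_je_{1j}/\|a\|$ is symmetric. By convexity its density is at most
$$E\Big(\sum\alpha_j/W_j\Big)^{-1/2}\le\sum\alpha_jE\sqrt{W_j}\le1.$$
So on $\mathcal T$ we have $\Pi(\Delta)\le\frac12+C\varepsilon\sqrt{|J|}+P(B\mid\mathbf t)$ for all $\Delta\ge\Delta_0$. Now take expectations. □

### 4.3 The maximum of $Z$

**Lemma 7.** *(a) If $\omega$ is bounded, then $\sup_{\Delta\le\Delta_0}Z\le(1+o_P(1))\omega$. The supremum is at most $C\omega$ outside an event of probability $O(\varepsilon)$.*

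*(b) If $\liminf\omega>0$ and $A$ is fixed, then $\sup\{Z(\Delta):\Delta\le\Delta_0,\ v(\Delta)\le An\}\le o_P(1)$.*

*Proof.* Divide $[0,\Delta_0]$ into blocks $I=[\Delta',\Delta'+h]\cap[0,\Delta_0]$. By Lemma 3(b), $v$ varies by a factor $1+O(\varepsilon)$ on a block. Let
$$Y=\sup_{\Delta\in I}\sum_j\{\tilde m_\Delta(t_j)-E\tilde m_\Delta\}.$$
We bound the three quantities that enter Bousquet's inequality (A2).

First, the variance of each sum is at most $(1+o(1))\varepsilon v/(2\sqrt\pi)$. This follows from Lemma 4(a) for $\Delta\le\sqrt{\Delta_0}$ and from Lemma 4(b) otherwise.

Second, by Lemma 4(c) and (8), the summands are bounded from above by $C\varepsilon\Delta_0\le C\varepsilon^{3/2}\sqrt v$.

Third, $EY\le C\sqrt{\varepsilon v}$. To see this, put $X_j=(g_{\Delta'}-g_{\Delta'+h})(t_j,e_{1j})1(|t_j|\le\bar\Delta)$. Then
$$\tilde m_{\Delta'}(t_j)-\tilde m_\Delta(t_j)=E\big[X_j1(|T(t_j,e_{1j})|<\Delta)\mid t_j\big],$$
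and $pEX_1^2\le v(\Delta')-v(\Delta'+h)\le C\varepsilon v$. The bound follows from convexity and (A3).

Now use (A2) and Lemma 3(c). On $\mathcal T$, outside an event of probability $\exp(-y)$, we have throughout $I$
$$Z\le(1+o(1))\pi^{-1/4}\sqrt{\varepsilon y}+C\sqrt\varepsilon(1+\varepsilon y)-ch^3\sqrt v. \tag{10}$$
The constants and the $o(1)$ are uniform in $I$ and $y$.

There are at most $n$ blocks. For those on which $v>n^4$ take $y=2\log n$, which makes (10) negative. By (9), the number of remaining blocks is $O(\log n/\varepsilon)=O(\exp\ell)$. For these, the choices $y=\ell+\sqrt\ell$ and $y=3\ell$ prove the two parts of (a).

In (b) we have $\varepsilon\ge c/\log n$. If $v\le An$, then $k\le CAn$, and (9) gives $\Delta\sim\Delta_0$. It follows that $k\le CAn/\Delta_0^2\le CA/\varepsilon^2$. By (9) again, at most $\varepsilon^{-2}$ blocks are involved. Take $y=3\log(1/\varepsilon)$ in (10). □

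**Lemma 8.** *For every $\eta>0$ there are $\alpha>0$ and nonrandom finite sets $G\subset[0,\Delta_0]$ such that*
$$P\big(\max_GZ\ge(1-\eta)\omega\big)\to1.$$
*On $G$ we have $v\ge c\varepsilon n^{1+\alpha}$ and $E|Z|\le C\sqrt\varepsilon$.*

*Proof.* Fix $\alpha$ small and $K$ large. Let $G$ be a grid with spacing $3Kh$ in the interval where $n^\alpha\le\varepsilon k\le n^{2\alpha}$. Since $\Delta_0^2\ge c\log n$, (9) shows that $\Delta\ge(1-C\alpha)\Delta_0$ there. The interval therefore has length of order $\log n/\Delta_0$, and $|G|\asymp\exp\ell$.

On $G$ we have $c\varepsilon n^{1+\alpha}\le v\le C\varepsilon n^{1+2\alpha}$. Hence $EZ=o(\sqrt\varepsilon)$ by Lemma 3(c), and $E|Z|\le C\sqrt\varepsilon$ by Lemma 4(a). Also
$$\Delta_0\le Cn^{-\alpha/2}\sqrt{\varepsilon v}. \tag{11}$$

Let $Y_\Delta=\sum_j\{m_\Delta^K(t_j)-Em_\Delta^K\}$. The support of $m_\Delta^K$ has probability $o(1)$, so its squared mean is negligible against its second moment. For suitable $\alpha$ and $K$, Lemma 4(b) then gives
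$$\mathrm{Var}\,Y_\Delta\ge(1-\eta)\varepsilon v/(2\sqrt\pi).$$
The summands are bounded by $C\Delta_0$, and $\ell\le\log n$. By (11) we may apply Kolmogorov's lower bound (A4) with $u^2=2(1-\eta)\ell$, which gives
$$P\big(Y_\Delta\ge(1-\eta)\omega\sqrt v\big)\ge\exp\{-(1-\eta^2)\ell\}.$$

For each $j$, the vector $(-m_\Delta^K(t_j))_{\Delta\in G}$ is nonnegative and has at most one nonzero entry. Two increasing functions of disjoint sets of its coordinates, normalized to vanish at the origin, are nonnegative and have product zero. The vector is therefore negatively associated. By (A5),
$$P\big(Y_\Delta<(1-\eta)\omega\sqrt v\text{ for all }\Delta\in G\big)\le\exp\big[-|G|\exp\{-(1-\eta^2)\ell\}\big]\to0.$$

It remains to bound the centred sums of $\tilde m_\Delta-m_\Delta^K$. They have variance at most $C\varepsilon v/K$ and summands bounded by $C\Delta_0$. Apply Bernstein's inequality at level $\exp(-2\ell)$ and use (11). With probability tending to one, all these sums are in absolute value at most
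$$C\sqrt{\varepsilon v\ell/K}+C\Delta_0\ell\le(CK^{-1/2}+o(1))\,\omega\sqrt v.$$
Taking $K$ large and rescaling $\eta$ finishes the proof. □

## 5 Estimating POCC: the overshoot

With no expressed variables $\mathrm{POCC}(\Delta)=\frac12$ for every $\Delta$, so the overshoot is $\max\mathrm{CV}-\frac12$.

Jensen's calculation is made for a smoothed estimate $\Phi(\hat\zeta(\Delta))$. Here $\hat\zeta$ is the average of the $S_i$ divided by their pooled within group standard deviation. We include a lower bound for this version.

**Theorem 9.** *Assume (1), let all $\delta_j=0$, and let $\omega$ be given by (3). Then*
$$E\Big|\max_{0\le\Delta\le\bar\Delta}\mathrm{CV}(\Delta)-\Phi(\omega)\Big|=o\big(\Phi(\omega)-\tfrac12\big).$$
*Moreover, $\sup_{\Delta\le\bar\Delta}\hat\zeta(\Delta)\ge(1-o_P(1))\omega$.*

*Proof.* Put $\beta=\Phi(\omega)-\frac12\asymp\min(\omega,1)$. Then $\sqrt\varepsilon=o(\beta)$, and by concavity $|\Phi((1\pm\eta)\omega)-\Phi(\omega)|\le\eta\beta$. By Lemma 2 we may replace CV by $\Pi$. On the event of Lemma 5,
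$$\Pi=\Phi\big(Z\sqrt{v/V}\big)+O(\sqrt\varepsilon),\qquad\Delta\le\Delta_0. \tag{12}$$

For the lower bound take $G$ from Lemma 8. With probability tending to one, $\max_G\Pi\ge\Phi(\omega)-C\eta\beta$. On the whole event of Lemma 5 we also have $\max_G\Pi\ge\frac12-C|Z(\Delta')|-C\sqrt\varepsilon$, where $\Delta'$ is any fixed point of $G$. Since $E|Z(\Delta')|\le C\sqrt\varepsilon$,
$$E\big(\Phi(\omega)-\max_G\Pi\big)_+\le(C\eta+o(1))\beta. \tag{13}$$

For the upper bound we pass to subsequences. If $\omega\to\infty$ there is nothing to prove. If $\omega$ is bounded, (12) and Lemma 7(a) show that $(\sup_{\Delta\le\Delta_0}\Pi-\Phi(\omega))_+$ is $o_P(\beta)$, and that it is at most $C\beta$ outside an event of probability $O(\varepsilon)$. Its mean is therefore $o(\beta)$. Lemma 6 covers $\Delta\ge\Delta_0$.

For the last statement use the point of $G$ that maximizes $Z$, which is a function of $\mathbf t$. By Lemma 5,
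$$E[(S_i-M)^4\mid\mathbf t]\le3V^2+16A_4\le Cv^2.$$
The variance bound of Lemma 2, used given $\mathbf t$, shows that the average of the $S_i$ is $M+O_P(\sqrt{v/n})$. It also shows that $\sum_i(S_i-M)^2/(2n-2)=(1+o_P(1))v$, and this quantity bounds the pooled variance from above. Lemma 8 now gives the claim. □

The curve $\mathrm{CV}(\Delta)$ is unbiased for the mean POCC of the classifier trained with one observation removed from the group being tested. No other unbiased estimator of this curve does better.

**Theorem 10.** *Assume (1). For each $\Delta\le\bar\Delta$ let $\hat P(\Delta)$ be a statistic with $E\hat P(\Delta)=E\,\mathrm{CV}(\Delta)$ for all $(\mu,\delta,\sigma)$, and suppose that the supremum over $\Delta$ is measurable. Then, when all $\delta_j=0$,*
$$E\sup_{\Delta\le\bar\Delta}\hat P(\Delta)-\tfrac12\ge(1-o(1))\big(\Phi(\omega)-\tfrac12\big).$$
*Equality holds asymptotically for $\hat P=\mathrm{CV}$.*

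*Proof.* The model is a full exponential family, so $(\bar x,\bar y,s^2)$ is complete and sufficient. Hence $E(\hat P(\Delta)\mid\bar x,\bar y,s^2)=\Pi(\Delta)$. Convexity of the maximum gives $E\max_G\hat P\ge E\max_G\Pi$, and (13) applies. The last statement follows from Theorem 9. □

The condition on the expectation is needed. With a fixed number of balanced folds, each fold produces at most $p+1$ classifiers. Hoeffding's inequality then bounds the overshoot on pure noise by $O_P(\varepsilon)$, which is of smaller order than $\Phi(\omega)-\frac12$.

## 6 Estimating the threshold

Jensen (2006) finds in simulations that crossvalidation selects a useful threshold even when the estimated POCC is unreliable. The next theorem shows how far this extends as $p$ grows.

**Theorem 11.** *Assume (1). To the $p$ variables with $\delta_j=0$ add a fixed number of variables with fixed $\delta_j\ne0$, and put $d=\frac12(\sum\delta_j^2)^{1/2}>0$. Suppose that*
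$$\frac{(\log\log n)^2\log p}{n}\to\lambda\in[0,\infty],$$
*and let $\hat\Delta$ be any maximizer of CV on $[0,\bar\Delta]$. Then, in probability,*
$$\mathrm{CV}(\hat\Delta)\to\Phi\big(\max\{d,(\lambda/\pi)^{1/4}\}\big),\qquad
\mathrm{POCC}(\hat\Delta)\to\begin{cases}\Phi(d)&\text{if }\lambda<\pi d^4,\\[2pt] \frac12&\text{if }\lambda>\pi d^4.\end{cases}$$
*For every $\lambda$, $\mathrm{POCC}(\bar\Delta)$ tends in probability to the Bayes value $\Phi(d)$.*

*Proof.* From (3), $\omega\to\omega_0=(\lambda/\pi)^{1/4}$. Let $v,M,V,Z,Q$ refer to the $p$ noise variables, and put $v_*=2nd^2$. Define $r=v/v_*$ for $\Delta\le\Delta_0$, and set $r=Z=0$ for $\Delta>\Delta_0$. All $o_P$ terms below are uniform in $\Delta\le\bar\Delta$.

*The crossvalidation curve.* For an expressed variable, both $t_j$ and $T(t_j,e_{1j})$ equal $(\delta_j+o_P(1))\sqrt{n/2}$. Since $\bar\Delta=o(\sqrt n)$, these variables are selected at every threshold with probability tending to one. Their contribution to $S_1/\sqrt{v_*}$ is
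$$\sum_j(e_{1j}+\delta_j/2)\delta_j/(2d)+o_P(1).$$
Given $\mathbf t$, this is asymptotically $N(d,1)$ and independent of the noise contribution.

For $\Delta\le\Delta_0$, Lemma 5 describes the noise contribution. For $\Delta>\Delta_0$, its largest absolute value is $O_P(\sqrt{\varepsilon n})=o_P(\sqrt{v_*})$, by (A3), Lemma 3(c) and (8). Together with Lemma 2 this gives
$$\mathrm{CV}=\Phi(H)+o_P(1),\qquad H=\frac{d+Z\sqrt r}{\sqrt{1+r}}.$$
For fixed $A$, Lemma 7 gives
$$H\le\frac d{\sqrt{1+r}}+o_P(1)\quad(r\le A),\qquad H\le\omega_0+\frac d{\sqrt A}+o_P(1)\quad(r>A). \tag{14}$$
The first bound uses part (a) if $\omega_0=0$ and part (b) otherwise. The second uses part (a), and is trivial if $\omega_0=\infty$.

In the other direction, $H(\bar\Delta)=d$. If $\omega_0>0$, then $\varepsilon\ge c/\log n$, so $r\to\infty$ on the set $G$ of Lemma 8. Hence $\sup H\ge(1-o_P(1))\omega$. This proves the limit of $\mathrm{CV}(\hat\Delta)$. With (14) it also shows that, in probability,
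$$r(\hat\Delta)\to0\ \text{ if }\omega_0<d,\qquad r(\hat\Delta)\to\infty\ \text{ if }\omega_0>d. \tag{15}$$

*The true POCC.* Put $a_j=\psi_\Delta(t_j)/s_j$ and $\xi_j=(\bar x_j+\bar y_j-\delta_j)/2$. By normality, POCC is the average of the two numbers
$$\Phi\Big(\frac{\frac12\sum a_j\delta_j\pm\sum a_j\xi_j}{\|a\|}\Big).$$
The $\xi_j$ are independent $N(0,1/(2n))$ variables, independent of $(\mathbf t,s^2)$, and $a$ takes $O(p)$ values as $\Delta$ varies. Hence $\sum a_j\xi_j/\|a\|=O_P(\varepsilon)$ uniformly. Also $\max_j|s_j-1|=o_P(1)$, because $\log p=o(n)$. Therefore
$$\mathrm{POCC}=\Phi\big(d/\sqrt{1+Q/v_*}\big)+o_P(1).$$
By Lemma 5, $Q/v_*\asymp r$ for $\Delta\le\Delta_0$ with probability tending to one. For larger $\Delta$ we have $Q/v_*\le Q(\Delta_0)/v_*=o_P(1)$. This gives the limit at $\bar\Delta$, and (15) gives the limit at $\hat\Delta$. □

When $\lambda=\infty$, crossvalidation thus reports a POCC tending to one for a classifier whose POCC tends to $\frac12$, however large the fixed signal is.

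## 7 Removing the bias

Leaving out an observation makes the group sizes unequal. The negative mean in Lemma 3(c) is the resulting bias, of the kind discussed by Jensen (2006, Section 2.2). It disappears if the midpoint in (2) is replaced by the overall mean of the training observations, a change that leaves the full sample classifier unaltered. However, the bias is what keeps low thresholds out of the competition, and without it the breakdown comes earlier.

**Proposition 12.** *With this centring, Theorems 9 and 11 hold under the same assumptions with $\ell=\log(\varepsilon n)$ and $\lambda=\lim(\log n)^2\log p/n$.*

*Proof.* The calculation in Lemma 1 now gives $b=h$, so $Eg_\Delta=0$ by (4). This replaces Lemma 3(c), and the rest of Lemmas 2–6 is unchanged. We still have $\ell\to\infty$, $\ell\le\log n$ and $\exp(-2\ell)=O(\varepsilon)$.

In Lemma 7 the total number of blocks is $O(\Delta_0/h)=O(\exp\ell)$, so the last term of (10) is not needed. In Lemma 8 place the grid in $[(1-2\alpha)\Delta_0,(1-\alpha)\Delta_0]$. Then $|G|\asymp\exp\ell$, $EZ=0$, and $\varepsilon k\ge n^{c\alpha}$ by (9). The lower bound on $v$ and (11) hold with $c\alpha$ in place of $\alpha$. The remaining steps are the same. □

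## 8 Summary

For hard thresholding with independent normal variables and equal group sizes, the leave one out overshoot on pure noise is asymptotically $\Phi(\omega)-\frac12$ throughout the range (1). For polynomial $p$ this has order $n^{-1/4}(\log n)^{3/4}$, so a rule of thumb of order $n^{-1/2}$ cannot hold for a full threshold search. Other unbiased estimators of the same curve do not help. With a fixed signal, threshold selection itself fails once $\log p$ passes $\pi d^4n/(\log\log n)^2$.

The results are asymptotic, and the slowly varying factors make it unwise to use (3) numerically at $n=15$. They do not contradict Jensen's small sample simulations on a coarse grid. Soft thresholding, unequal group sizes and correlated variables are not treated.

## Appendix: Inequalities

**(A1)** Let $U$ be uniform on the unit sphere of a Euclidean space. Let $u_i$ be unit vectors and $c_i>0$, with $\sum c_iu_iu_i'\le I$. Then for $f_i\ge0$,
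$$E\prod f_i(u_i'U)^{c_i/2}\le\prod\{Ef_i(u_i'U)\}^{c_i/2}.$$
This extension of an inequality of Carlen et al. (2004) is due to Barthe et al. (2006). See also Barthe et al. (2011, Section 3.1).

**(A2)** Let $Y=\sup_f\sum_jf(t_j)$, where the $t_j$ are independent and identically distributed and the class of functions is countable. Suppose that $Ef=0$, $f\le B$ and $\sum_jEf^2\le\sigma^2$. Then (Bousquet (2002))
$$P\big(Y>EY+\sqrt{2y(\sigma^2+2BEY)}+By\big)\le\exp(-y).$$
In Lemma 7 the functions are continuous in $\Delta$, so countability is no restriction.

**(A3)** For $p$ independent and identically distributed real pairs $(X_j,U_j)$,
$$E\sup_u\Big|\sum_j\{X_j1(U_j<u)-E[X_j1(U_j<u)]\}\Big|\le4(pEX_1^2)^{1/2},$$
and likewise with $U_j\ge u$. This follows by symmetrizing, ordering the terms by $U_j$, and applying Doob's inequality.

**(A4)** For each $\eta>0$ there are $u_0,c_0>0$ with the following property. Let $Y$ be a sum of independent centred variables bounded in absolute value by $B$, with $\mathrm{Var}\,Y=\sigma^2$. If $u_0\le u\le c_0\sigma/B$, then $P(Y>u\sigma)\ge\exp\{-(1+\eta)u^2/2\}$ (Stout (1974, Theorem 5.2.2)).

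**(A5)** A sum of independent negatively associated vectors is negatively associated. Such a vector $W$ satisfies $P(W_i>a_i\text{ for all }i)\le\prod P(W_i>a_i)$ (Joag-Dev and Proschan (1983)).
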